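# Beyond Benefit-to-Cost: Deterministic Discount Allocation in Social Networks with Hidden Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm offers discounts to users of a social network, one at a time. It does not know the smallest discount each user would accept, and it must honor every accepted offer. We ask what fraction of the cascade of a fully informed firm a deterministic policy can guarantee for every choice of these thresholds. We work in the independent cascade model and assume that expected cascades can be evaluated. If no discount exceeds a fraction $\delta$ of the budget, the known guarantee is $1-e^{-(1-\delta)}$, obtained by ranking offers by benefit-to-cost ratio. We improve it for every $0<\delta<1$. For $\delta=1-1/m$ with integer $m\ge4$, the best possible guarantee is exactly $2/(1+\sqrt{4m+1})$, which is of order $1/\sqrt m$ rather than $1/m$. Both results hold even if the informed firm adapts to the diffusion. If the informed firm fixes its seeds in advance, the best possible guarantee for small $\delta$ is $1-1/e-\delta/(2e)+O(\delta^2)$. In that case exactly half of the previously known first-order loss is unavoidable.

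## 1. Introduction

Consider a firm that hopes to start a cascade of adoptions by giving discounts to a few users. It knows the network, but it does not know how large a discount each user requires. A rejected offer costs nothing. An accepted offer cannot be withdrawn, and it may leave too little money for a more influential user.

Tang and Yuan (2016) studied this problem and made a striking observation. A greedy policy that ranks offers by benefit-to-cost ratio selects the same seeds as it would if it knew every user's threshold. It can therefore be compared with an optimal policy that does know the thresholds. They obtained the ratio $1-e^{-(1-\delta)}$ for every realization of the thresholds, where $\delta$ is the largest discount divided by the budget.

So the thresholds are worth nothing to the greedy policy. How much are they worth to the firm? In other words, what is the best guarantee of this kind that any deterministic policy can give? We answer this question at both ends of the range of $\delta$.

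- **Large discounts.** For $\delta=1-1/m$ with integer $m\ge4$, the best guarantee is exactly $2/(1+\sqrt{4m+1})$. It is attained by truncating the cost in the benefit-to-cost ratio. For general $\delta=1-s$, the best guarantee is $\sqrt s-s/2+O(s^{3/2})$ as $s\to0$, whereas the benefit-to-cost policy guarantees only $O(s)$.

- **Small discounts.** A concave transformation of the cost improves on $1-e^{-(1-\delta)}$ for every $0<\delta<1$. Against an informed firm that fixes its seeds in advance, it achieves $1-1/e-\delta/(2e)-O(\delta^2)$. No deterministic policy improves the coefficient $1/(2e)$. The earlier coefficient was $1/e$.

The table gives some values. A benchmark is adaptive if it observes each cascade before choosing its next seed. The upper bounds apply to both benchmarks and allow the policy unlimited computation.

| $\delta$ | Earlier guarantee | Ours, adaptive benchmark | Ours, non-adaptive benchmark | Upper bound |
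|---|---|---|---|---|
| 1/10 | 0.5934 | 0.6053 | 0.6093 | 0.6126 |
| 1/4 | 0.5276 | 0.5580 | 0.5598 | 0.5781 |
| 1/2 | 0.3935 | 0.4519 | 0.4519 | 0.5000 |
| 3/4 | 0.2212 | **0.3904** | **0.3904** | **0.3904** |
| 9/10 | 0.0952 | **0.2702** | **0.2702** | **0.2702** |

## 2. Related Work

We discuss three topics. The first is discount allocation. Kempe et al. (2003) formulated influence maximization under the independent cascade model, and Golovin and Krause (2011) developed its adaptive version. We use the model of Tang and Yuan (2016), and our adaptive benchmark is the optimum of their relaxed problem. Their enhanced policy and the randomized policy of Tang (2018) also handle large discounts. Those policies use known adoption probabilities, and their guarantees hold on average over the thresholds. Ours use no adoption probabilities and hold for every realization of the thresholds.

The second topic is submodular maximization under a knapsack constraint. With known costs, the ratio $1-1/e$ is attainable by comparing many greedy runs (Sviridenko 2004). Binding offers rule out such comparisons. For a single greedy run, the best bound in terms of $\delta$ that we know of is again $1-e^{-(1-\delta)}$; see Baliga et al. (2026, Remark 14).

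Changing the denominator of the greedy ratio is an existing idea. Lin and Bilmes (2010) use a power of the cost. Jiang et al. (2026) use the denominator $1-e^{-d}$, for relative cost $d$, inside an offline algorithm that knows the costs and returns the best of many runs. Section 7 uses the same denominator. Our contribution there is the analysis of one irrevocable run, including against an adaptive benchmark, together with an upper bound for all deterministic policies.

The third topic is irrevocable decision making. Our upper bounds use an adversary in the style of those for priority algorithms (Borodin et al. 2003). One of them uses a product set system of the kind familiar from Feige (1998). For online budgeted maximum coverage, Rawitz and Rosén (2016) show that the best deterministic guarantee lies between $(1-\delta)/4$ and $O(\sqrt{1-\delta})$. A square root thus appears in their work too, but in a different model: costs are visible, sets arrive in adversarial order, and accepted sets may be dropped.

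## 3. Network Model and Diffusion Process

The network is a finite directed graph $G=(V,E)$. We scale the budget to $1$. The possible discounts form a finite set $\mathcal D\subseteq(0,\delta]$, where $0<\delta<1$.

- **Seeding stage.** Each user $v$ has a hidden threshold $c_v\in\mathcal D\cup\{\infty\}$. Probing the pair $\langle v,d\rangle$ means offering $d\in\mathcal D$ to $v$. This is allowed only if $d$ is at most the remaining budget. If $d\ge c_v$, then $v$ becomes a seed and the firm pays $d$. Otherwise the firm pays nothing and may approach $v$ again.

- **Diffusion stage.** Each edge $(u,v)$ is independently live with a known probability $p_{uv}$. A user is influenced if she is reachable from a seed along live edges. After each acceptance, the firm observes the influenced set $A$ and the states of all edges whose tails lie in $A$.

Let $I(U)$ be the expected cascade of a seed set $U$. For $v\notin A$, let $\Delta(v\mid A)$ be the expected cascade of $v$ in the induced graph $G[V\setminus A]$. For $v\in A$, put $\Delta(v\mid A)=0$. Deleting nodes cannot enlarge a cascade, so $\Delta(v\mid A)$ is non-increasing in $A$. Our policies assume access to these values.

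## 4. Problem Formulation

A policy $\pi$ chooses each offer deterministically from the instance and its observations so far. Let $f(\pi\mid c)$ be its expected cascade under the threshold vector $c$. The expectation is over the diffusion only.

### 4.1. Non-adaptive Benchmark

This benchmark knows $c$ and chooses all its seeds at once:
$$\mathrm{OPT}^{\mathrm n}(c)=\max\Big\{I(O):\sum_{o\in O}c_o\le1\Big\}.$$

### 4.2. Adaptive Benchmark

This benchmark knows $c$ and observes the cascade of each seed before choosing the next. Its seed set $O$ is random, and it must satisfy $\sum_{o\in O}c_o\le1$ in every realization. We write $\mathrm{OPT}^{\mathrm a}(c)$ for its optimal expected cascade.

> **Definition 1 (Best guarantee).** $R^{\mathrm a}(\delta)$ is the supremum of all $\rho$ such that every instance with $\mathcal D\subseteq(0,\delta]$ admits a deterministic policy $\pi$ with
> $$f(\pi\mid c)\ge\rho\,\mathrm{OPT}^{\mathrm a}(c)\qquad\text{for all }c.$$
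> $R^{\mathrm n}(\delta)$ is defined in the same way with $\mathrm{OPT}^{\mathrm n}$.

Both functions are non-increasing, and $R^{\mathrm a}\le R^{\mathrm n}$. Averaging over $c$ turns a guarantee against $\mathrm{OPT}^{\mathrm a}$ into an approximation ratio for the adaptive problem of Tang and Yuan, whatever the adoption probabilities are.

As a toy example, let a *star of size $M$* be a center with probability-one edges to $M-1$ private leaves. Take disjoint stars of sizes $9,2,2$ and $\mathcal D=\{1/6,5/6\}$. The centers have thresholds $5/6,1/6,1/6$, and the leaves have threshold $\infty$. The benefit-to-cost policy buys both small stars and can no longer afford the large one. It reaches $4$ users, while the optimum is $11$. Ranking offers by benefit divided by $\min\{d,1/3\}$ reaches $11$.

## 5. Index Policies

Both of our policies rank offers by an index. In this section we reduce their analysis to an inequality that involves only discounts.

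### 5.1. Policy Description

Fix a non-decreasing function $g:(0,1]\to(0,\infty)$.

**Algorithm 1: Index Policy $\pi_g$**

1. Set $b=1$ and $A=\emptyset$.
2. Among the unprobed pairs $\langle v,d\rangle$ with $d\le b$ and $\Delta(v\mid A)>0$, probe one that maximizes $\Delta(v\mid A)/g(d)$. Break ties in a fixed order. If there is no such pair, stop.
3. If $v$ accepts, subtract $d$ from $b$, observe the cascade, and update $A$.
4. Return to step 2.

The policy makes at most $|V||\mathcal D|$ offers. The choice $g(d)=d$ gives the benefit-to-cost policy.

### 5.2. Performance Analysis

Fix $c$. Let $v_1,\dots,v_N$ be the seeds of $\pi_g$, and let $x_n$ be the discount paid to $v_n$. Put $t_n=x_1+\dots+x_n$. Let $A_n$ be the influenced set after $n$ seeds, with $t_0=0$ and $A_0=\emptyset$. Define
$$\Delta_n(v)=\Delta(v\mid A_n),\qquad \lambda_n=\frac{\Delta_{n-1}(v_n)}{g(x_n)},\qquad\lambda_{N+1}=0.$$

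Let $\mathcal F_n$ denote the observations of the diffusion after $n$ seeds. For $n>N$, we keep $\mathcal F_n$ and $A_n$ at their final values. Since $c$ is fixed, $\mathcal F_{n-1}$ determines whether there is an $n$-th seed. If there is one, it also determines $v_n$, $x_n$ and $\lambda_n$.

The first lemma adapts the observation of Tang and Yuan (2016, Lemma 2) to a general index.

**Lemma 1.** *If $1\le n\le N+1$ and $c_v\le1-t_{n-1}$, then $\Delta_{n-1}(v)\le\lambda_ng(c_v)$. Moreover, $\lambda_1\ge\dots\ge\lambda_{N+1}$.*

*Proof:* Suppose $\Delta_{n-1}(v)>0$. Then $v$ is not among the first $n-1$ seeds. The pair $\langle v,c_v\rangle$ is affordable and cannot have been rejected. If $n\le N$, it was therefore a candidate when $\langle v_n,x_n\rangle$ was chosen, which gives the inequality. If $n=N+1$, the policy would not have stopped, a contradiction.

For $n<N$, apply the inequality to $v_{n+1}$, whose threshold is at most $x_{n+1}$:
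$$\lambda_{n+1}g(x_{n+1})=\Delta_n(v_{n+1})\le\Delta_{n-1}(v_{n+1})\le\lambda_ng(x_{n+1}).\qquad\Box$$

Now run either benchmark on the same live edges. Let $O$ be its seed set, $A^*$ its influenced set, and $\mathrm{OPT}=\mathbb E|A^*|$. The next lemma is the standard inequality of Golovin and Krause (2011), which we prove for completeness.

**Lemma 2.** *For every $n\ge0$,*
$$\mathbb E\big[|A^*|\,\big|\,\mathcal F_n\big]\le|A_n|+\mathbb E\Big[\sum_{o\in O}\Delta_n(o)\,\Big|\,\mathcal F_n\Big].$$

*Proof:* Condition on $\mathcal F_n$ and reveal the benchmark's cascades in order. When it chooses a seed $o$, let $C$ be the union of $A_n$ and its earlier cascades. No live edge leaves $C$, and only edges with tails in $C$ have been inspected. Hence $o$ adds $\Delta(o\mid C)\le\Delta_n(o)$ nodes to $C$ in conditional expectation. Sum over the benchmark's seeds and use $|A^*|\le|A_n\cup A^*|$. $\Box$

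The difficulty comes from benchmark seeds that the policy can no longer afford. We call these *blocked* and write
$$O_n=\{o\in O:c_o>1-t_n\}.$$

**Lemma 3.** *Let $0<\rho<1$. Suppose that $0=Z_0\le Z_1\le\dots\le Z_N\le\rho$, where each $Z_n$ is a fixed function of $x_1,\dots,x_n$. Suppose also that, in every realization and for every $1\le n\le N$,*
$$Z_n\sum_{o\in O\setminus O_n}g(c_o)+\rho\sum_{o\in O_n}g(c_o)\ \le\ \Gamma_n:=\sum_{j=1}^ng(x_j)(1-\rho+Z_j).\tag{1}$$
*Then $f(\pi_g\mid c)\ge\rho\,\mathrm{OPT}$.*

*Proof:* Put $y_n=Z_n-Z_{n-1}$ for $1\le n\le N$, put $y_{N+1}=\rho-Z_N$, and put $y_n=0$ afterwards. These weights are nonnegative and sum to $\rho$. Each $y_n$ is determined by $\mathcal F_{n-1}$. Multiplying Lemma 2 at time $n-1$ by $y_n$, taking expectations and summing gives
$$\rho\,\mathrm{OPT}\le\mathbb E\sum_ny_n|A_{n-1}|+\mathbb E\sum_{o\in O}\sum_ny_n\Delta_{n-1}(o).\tag{2}$$

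For the first term, note that
$$\sum_ny_n|A_{n-1}|=\sum_{j=1}^N(|A_j|-|A_{j-1}|)(\rho-Z_j).$$
Given $\mathcal F_{j-1}$, the factor $\rho-Z_j$ is known and the $j$-th increment has mean $\lambda_jg(x_j)$. Thus
$$\mathbb E\sum_ny_n|A_{n-1}|=\mathbb E\sum_{j=1}^N\lambda_jg(x_j)(\rho-Z_j).\tag{3}$$

We bound the second term in each realization. Let $\tau(o)$ be the first $n\in\{1,\dots,N\}$ with $o\in O_n$, or $N+1$ if there is none. For $n\le\tau(o)$ we have $c_o\le1-t_{n-1}$. Lemma 1 and the monotonicity of $\Delta$ give
$$\Delta_{n-1}(o)\le g(c_o)\,\lambda_{\min\{n,\tau(o)\}}\qquad(1\le n\le N+1).$$
Substitute $\lambda_i=\sum_{l=i}^N(\lambda_l-\lambda_{l+1})$. In the sum $\sum_ny_n\lambda_{\min\{n,\tau(o)\}}$, the coefficient of $\lambda_l-\lambda_{l+1}$ is $\rho$ if $o\in O_l$, and $Z_l$ otherwise. These differences are nonnegative, so (1) yields
$$\sum_{o\in O}\sum_ny_n\Delta_{n-1}(o)\le\sum_{l=1}^N(\lambda_l-\lambda_{l+1})\Gamma_l=\sum_{j=1}^N\lambda_jg(x_j)(1-\rho+Z_j).\tag{4}$$
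Combining (2), (3) and (4), we obtain $\rho\,\mathrm{OPT}\le\mathbb E\sum_j\lambda_jg(x_j)=f(\pi_g\mid c)$. $\Box$

Against the non-adaptive benchmark, the policy need not observe the diffusion. It may use the marginal values of $I$ in place of $\Delta$. Replace $|A_n|$ by $I(\{v_1,\dots,v_n\})$ and $|A^*|$ by $I(O)$. Lemma 2 then follows from ordinary submodularity, and the other proofs are unchanged. This version works for any monotone submodular $I$ with $I(\emptyset)=0$.

## 6. Discount Allocation with Large Discounts

Write $s=1-\delta$, and let
$$r(s)=\frac{\sqrt{s^2+4s}-s}{2}$$
be the positive root of $r^2=s(1-r)$.

The benefit-to-cost policy performs poorly when $s$ is small. Take two large stars whose centers have thresholds $s+\varepsilon$ and $\delta$, and whose leaves never accept. Make their sizes almost proportional to these thresholds, with a slight advantage for the cheaper star. The policy buys that star and cannot afford the other. Its guarantee is therefore at most $s/(1-s)$.

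### 6.1. Truncated Greedy Policy

We remedy this by ranking all sufficiently large discounts as if they cost the same.

**Theorem 1.** *Let $0<s\le1/4$, $\rho=r(s)$ and $g(d)=\min\{d,\rho\}$. Then $f(\pi_g\mid c)\ge\rho\,\mathrm{OPT}^{\mathrm a}(c)$ for every $c$.*

*Proof:* The function $z^2/(1-z)$ is increasing on $(0,1)$ and equals $4/15>1/4$ at $z=2/5$. Hence $\rho<2/5$.

Set $Z_n=\rho$ if $x_j\ge\rho$ for some $j\le n$, and $Z_n=0$ otherwise. We verify (1).

Suppose $Z_n=\rho$. The left side of (1) is at most $\rho\sum_oc_o\le\rho$. An index $j\le n$ with $x_j\ge\rho$ contributes $\rho$ to $\Gamma_n$, so (1) holds.

Suppose $Z_n=0$. Then $\Gamma_n=(1-\rho)t_n$, and the left side is $\rho\sum_{o\in O_n}g(c_o)$. This is zero if $O_n$ is empty. Otherwise there are three cases.

- If $|O_n|=1$, then $t_n>1-\delta=s$. The left side is at most $\rho^2=s(1-\rho)$.
- If $|O_n|=2$, some blocked seed costs at most $1/2$, so $t_n>1/2$. The left side is at most $2\rho^2=2s(1-\rho)\le(1-\rho)/2$.
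- If $|O_n|\ge3$, some blocked seed costs at most $1/3$, so $t_n>2/3$. The left side is at most $\rho\le2(1-\rho)/3$.

In each case (1) holds, and Lemma 3 applies. $\Box$

### 6.2. A Matching Upper Bound

We now turn to arbitrary deterministic policies. The next lemma says that a policy cannot tell whether a group of users is willing without paying one of them.

**Lemma 4.** *Suppose all propagation probabilities equal $1$. Fix disjoint nonempty classes of users, and a discount $d_C\in\mathcal D$ for each class $C$. For every deterministic policy there is a threshold vector with the following properties.*

1. *The policy seeds nobody outside the classes. It seeds at most one member of each class $C$, and pays that member at least $d_C$.*
2. *Every class $C$ has a member with threshold $d_C$.*
3. *If the policy seeds nobody in $C$, then every member of $C$ has threshold $d_C$.*

*Proof:* Call an offer *adequate* if it goes to a member of a class $C$ and is at least $d_C$. Simulate the policy, accepting the first adequate offer in each class and rejecting all other offers.

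Give each accepting user the threshold $d_C$ of her class. In every class $C$ that received no adequate offer, give all members threshold $d_C$. Give everyone else threshold $\infty$. These thresholds agree with every simulated answer. Since the policy and the diffusion are deterministic, the actual run equals the simulated run. $\Box$

**Theorem 2.** *For every integer $m\ge2$, we have $R^{\mathrm n}(1-1/m)\le r(1/m)$. This holds even when the network is a disjoint union of stars.*

*Proof:* Put $r=r(1/m)$ and $L=mr$. The equation $mr^2=1-r$ gives
$$\frac Lm=\frac1{L+1}=r.$$
For a large integer $M$, apply Lemma 4 to a disjoint union of stars with three classes:

- a *large* class, consisting of the center of one star of size $\lceil LM\rceil$, with discount $1-1/m$;
- a *medium* class, consisting of the centers of $m$ stars of size $M$, with discount $1/m$;
- a *tiny* class, consisting of $M^2$ isolated users, with discount $1/M^2$.

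If the policy does not seed the large user, it reaches at most $M+1$ users. The benchmark can buy the large user and one medium user, reaching at least $(L+1)M$.

If the policy seeds the large user but no medium user, it reaches at most $LM+2$ users. All medium users then have threshold $1/m$, so the benchmark reaches at least $mM$.

If the policy seeds the large user and a medium user, these two exhaust its budget. It therefore seeds no tiny user and reaches at most $(L+1)M+1$ users. The benchmark can buy all $M^2$ tiny users.

In every case the ratio is at most $r+O(1/M)$. Let $M\to\infty$. $\Box$

**Corollary 1.** *For every integer $m\ge4$,*
$$R^{\mathrm a}(1-1/m)=R^{\mathrm n}(1-1/m)=\frac{2}{1+\sqrt{4m+1}}.$$
*As $s\to0$, both $R^{\mathrm a}(1-s)$ and $R^{\mathrm n}(1-s)$ equal $\sqrt s-s/2+O(s^{3/2})$.*

*Proof:* For $0<s\le1/4$, put $m=\lfloor1/s\rfloor$. Theorems 1 and 2 and monotonicity give
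$$r(s)\le R^{\mathrm a}(1-s)\le R^{\mathrm n}(1-s)\le r(1/m).$$
The two ends coincide when $s=1/m$. For the second claim, use $1/m=s+O(s^2)$ and $r(s)=\sqrt s-s/2+O(s^{3/2})$. $\Box$

## 7. Discount Allocation with Small Discounts

### 7.1. Exponential Greedy Policy

Throughout this section we take $g(d)=1-e^{-d}$, the denominator of Jiang et al. (2026). The resulting policy does not depend on $\delta$. We first compare it with the adaptive benchmark.

**Theorem 3.** *Let $0<\delta<1$ and*
$$h(d)=\frac{d}{1-e^{-d}}\,\big(e^{1-d}-1\big).$$
*For every $c$,*
$$f(\pi_g\mid c)\ge\frac{h(\delta)}{1+h(\delta)}\,\mathrm{OPT}^{\mathrm a}(c).$$
*This ratio is strictly larger than $1-e^{-(1-\delta)}$.*

*Proof:* Let $\rho=h(\delta)/(1+h(\delta))$ and $\beta=1-\rho$. Put $w_n=\min\{1,\beta e^{t_n}\}$ and $Z_n=w_n-\beta$. Since $w_{j-1}\ge e^{-x_j}w_j$, we have $g(x_j)w_j\ge w_j-w_{j-1}$. Summing gives $\Gamma_n\ge Z_n$.

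Because $\sum_oc_o\le1$, it suffices to show that each $o\in O$ contributes at most $c_oZ_n$ to the left side of (1). If $o\notin O_n$ or $Z_n=\rho$, this follows from $g(c_o)\le c_o$.

In the remaining case, $t_n>1-c_o$ and $Z_n\ge\beta(e^{1-c_o}-1)$. The function $h(d)=(e-e^d)\cdot d/(e^d-1)$ is a product of positive decreasing functions on $(0,1)$. Hence $\rho=\beta h(\delta)\le\beta h(c_o)$, and
$$\rho\,g(c_o)\le\beta c_o(e^{1-c_o}-1)\le c_oZ_n.$$
Lemma 3 gives the guarantee. The last claim follows from $h(\delta)>e^{1-\delta}-1$. $\Box$

Against the non-adaptive benchmark, $O$ is a fixed set, so the weights in Lemma 3 may depend on it. This gives a sharper bound for small $\delta$. Expensive benchmark seeds become blocked earlier, but they also make $\sum_og(c_o)$ smaller. The proof offsets one effect against the other.

**Theorem 4.** *Let $0<\delta<1$ and $\kappa=\delta(1-\delta)e^{-\delta}/2$. For every $c$,*
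$$f(\pi_g\mid c)\ge\Big(1-\frac{e^{-(1-\delta)}}{1+\kappa}\Big)\mathrm{OPT}^{\mathrm n}(c).$$

*Proof:* Put $\bar w=1/(1+\kappa)$, $\beta=\bar we^{-(1-\delta)}$ and $\rho=1-\beta$. Define
$$\Psi=\sum_{o\in O}\big(c_o-g(c_o)\big),\qquad K=1-\Psi,\qquad t^*=K(1-\delta).$$
Since $0\le d-g(d)\le d^2/2$, we have $1/2\le K\le1$. We also have $\sum_og(c_o)\le K$. Set
$$w_n=\beta\exp\big(\min\{t_n,t^*\}/K\big),\qquad Z_n=w_n-\beta.$$
Then $w_n\le\bar w<1$, with $w_n=\bar w$ once $t_n\ge t^*$. In particular $Z_n\le\rho$.

We first bound $\Gamma_n$. Let $x_j'=\min\{t_j,t^*\}-\min\{t_{j-1},t^*\}$. Since $g$ is concave, $g(0)=0$ and $K\le1$,
$$K(w_j-w_{j-1})=w_jK\,g(x_j'/K)\le w_jg(x_j').$$
Since $0\le x_j'\le x_j\le\delta$, we also have $g(x_j)-g(x_j')\ge e^{-\delta}(x_j-x_j')$. Whenever $x_j>x_j'$, we have $w_j=\bar w$. Summing over $j\le n$ gives
$$\Gamma_n\ge KZ_n+\bar we^{-\delta}\max\{0,t_n-t^*\}.\tag{5}$$

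Let $Q=\sum_{o\in O_n}g(c_o)$, so that $Q\le1$. The left side of (1) is at most $KZ_n+(\rho-Z_n)Q$. If $O_n$ is empty, (5) proves (1).

Otherwise the remaining budget $b=1-t_n$ is less than $\delta$. Then $t_n>t^*$ and $\rho-Z_n=1-\bar w=\kappa\bar w$. The inequality $e^{-d}\ge(2-d)/(2+d)$ is equivalent to $d-g(d)\ge d\,g(d)/2$. Every blocked seed costs more than $b$, so $\Psi\ge bQ/2$. Therefore
$$t_n-t^*=(\delta-b)+(1-\delta)\Psi\ \ge\ \frac{(\delta-b)(1-\delta)Q}{2}+\frac{b(1-\delta)Q}{2}=e^{\delta}\kappa Q.$$
By (5), $\Gamma_n\ge KZ_n+\kappa\bar wQ$. This proves (1), and Lemma 3 applies. $\Box$

### 7.2. An Upper Bound

**Theorem 5.** *For every integer $k\ge2$, we have $R^{\mathrm n}(1/k)\le1-(1-1/k)^{k-1}$.*

*Proof:* Write $[k]=\{1,\dots,k\}$, and let $M$ be a large integer. Create an audience of $k^kM$ users $(z,l)\in[k]^k\times[M]$. For $i,j\in[k]$, create a user $u_{ij}$ with probability-one edges to all $(z,l)$ with $z_i=j$. Add $M^2$ isolated users.

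Apply Lemma 4 to the classes $C_i=\{u_{i1},\dots,u_{ik}\}$, each with discount $1/k$, and to the class of isolated users, with discount $1/M^2$.

If the policy seeds a user in every $C_i$, these users exhaust its budget. It seeds no isolated user and reaches at most $k^kM+k$ users. The benchmark can buy all $M^2$ isolated users.

Otherwise, every member of some $C_i$ has threshold $1/k$. The benchmark can buy that class and reach the whole audience. The policy seeds at most $k-1$ of the users $u_{ij}$, with distinct first indices, and at most one isolated user. It therefore reaches at most
$$\big(1-(1-1/k)^{k-1}\big)k^kM+k$$
users. Let $M\to\infty$. $\Box$

**Corollary 2.** *As $\delta\to0$,*
$$R^{\mathrm n}(\delta)=1-\frac1e-\frac{\delta}{2e}+O(\delta^2).$$

*Proof:* In Theorem 4 we have $\kappa=\delta/2+O(\delta^2)$, which gives the lower bound. For the upper bound, use monotonicity and Theorem 5 with $k=\lceil1/\delta\rceil$. Here $1/k=\delta+O(\delta^2)$ and
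$$(1-1/k)^{k-1}=e^{-1}\Big(1+\frac1{2k}+O(k^{-2})\Big).\qquad\Box$$

Three questions remain open. We have not determined the exact guarantees at values of $\delta$ other than those in Corollary 1. Against the adaptive benchmark, Theorems 3 and 5 place the coefficient of the first-order loss between $1/(2e)$ and $(e+1)/(2e^2)$, and we do not close this gap. Finally, our upper bounds concern deterministic policies, and we do not determine the best randomized guarantee.
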